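# Learning hidden Markov models is no harder than testing them

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a hidden Markov model (HMM) from independent sequences is a basic problem in unsupervised learning, and it is believed to be intractable in general. For models with $S$ states, $K$ symbols and length $H$, the classical guarantees read

$$\text{Running time}\le \mathrm{poly}(S,K,H,1/\varepsilon,1/\sigma_{\min}),$$

where $\sigma_{\min}$ is a singular value of a moment matrix. The standard hard instance, noisy parity, cannot even be told apart from noise. Between the two lies the open question of which families of HMMs are efficiently learnable, and whether indistinguishability is the only obstacle.

We show that it is. For every family of HMMs that is closed under restarting from an arbitrary state distribution, **polynomial-time learning in total variation is equivalent to polynomial-time two-sample testing**. The reduction needs no singular-value, separation or mixing condition, and makes no conditional queries. It bounds the error by a coverage parameter along trajectories of the learned dynamics, and uses the dual of that parameter to generate instrumental variables. As consequences, all left-to-right HMMs, including mixtures of $S$ product distributions, are learnable in time $(HK)^{O(S)}\mathrm{poly}(1/\varepsilon)$. For probabilistic automata under the uniform distribution, learning is equivalent to distinguishing their labels from random ones.

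## 1 Introduction

Hidden Markov models are the standard example of a distribution class that is statistically easy and computationally hard. Polynomially many sequences suffice to learn one in total variation, yet a constant number of states can encode noisy parity (Kearns et al., 1994; Mossel and Roch, 2005). Efficient algorithms therefore assume non-degeneracy, most often that the transition and emission matrices are well conditioned (Hsu et al., 2012). These conditions are sufficient but far from necessary. In particular, they exclude models in which distinct states emit alike. Mahajan et al. (2023) describe the learnability of such *aliased* models as a long-standing open problem.

One condition is plainly necessary. A learner can be used to decide whether two sets of sequences come from the same model:

$$\text{efficient learning}\ \Longrightarrow\ \text{efficient two-sample testing}. \tag{1}$$

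The converse would characterize the learnable families. It would also reduce the design of a learner to finding any statistic that notices a difference. For noisy parity, such a search-to-decision reduction follows from linear algebra over $\mathbb F_2$ (Blum et al., 1993). A general HMM has no such structure, and three obstacles appear.

1. **Tests are weak.** A tester yields a classifier with only inverse-polynomial advantage. Boosting it would reweight the data, and a reweighted HMM is no longer an HMM.
2. **Histories cannot be revisited.** A typical history has exponentially small probability, so we cannot sample its future. The general algorithms for HMMs rely on conditional queries for this purpose.
3. **Errors compound.** The moment matrices can have singular values at every scale. A recursion that inverts or truncates them may multiply its error at every step.

In this paper we prove the converse of (1). We build on an idea that Amortila et al. (2026) developed for off-policy evaluation. They show that the error of an instrumental-variable estimator is governed by how well the data *cover the state of the compressed dynamics*, and that the smallest singular value can be dispensed with. We define an analogous coverage parameter along trajectories of the *learned* sequence model, where the learner can compute it. When it is large, its dual certificate supplies a new instrument. Instruments reweight only the past, while the tester sees only the future. The tester is therefore always run on restarts of the original HMM.

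## 2 Preliminaries

**Hidden Markov models.** Let $\mathcal X=[K]$ with $K\ge2$. An HMM has a Markov chain $s_1,\dots,s_H\in[S]$ with transitions $T_t(s_{t+1}\mid s_t)$, and emits $x_t\sim O_t(\cdot\mid s_t)$. The parameters may vary with $t$. A *restart* deletes the first $t\ge0$ steps and gives $s_{t+1}$ an arbitrary distribution. A family is *closed under restarts* if it contains all restarts of its members. Examples are all HMMs with $S$ states, the time-homogeneous ones, and any family defined by a constraint on the individual matrices $T_t$ and $O_t$.

**Learning and testing.** A *learner* receives independent samples from a distribution $P$ on $\mathcal X^H$. It outputs a model $\widehat P$ that can be sampled and evaluated efficiently, with $\mathrm{TV}(P,\widehat P)\le\varepsilon$. A *two-sample tester* receives samples from $Q_0$ and $Q_1$. It outputs 1 with probability at most $1/3$ if $Q_0=Q_1$, and at least $2/3$ if $\mathrm{TV}(Q_0,Q_1)\ge\eta$. Algorithms may toss coins of rational bias.

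**Instruments and features.** The *cut* $t$ splits a sequence into a history $h\in\mathcal X^t$ and a future $f\in\mathcal X^{H-t}$. At this cut:

- A *feature* is a function $\phi(f)\in[-1,1]$, given by a circuit.
- An *instrument* is a function $z(h)\in[-1,1]$, given by a randomized procedure that maps $h$ to a sign $\sigma\in\{\pm1\}$ of mean $z(h)$.

An instrument induces a signed measure on futures, and its moments can be estimated from samples:

$$\nu_z(f):=\sum_h z(h)P(hf),\qquad \nu_z(\phi):=\sum_f\phi(f)\nu_z(f)=\mathbb E[\sigma\,\phi(x_{t+1:H})].$$

Our general result uses two assumptions. The first holds for every HMM with $r=S$.

**Assumption 1 (Low rank).** At every cut, the matrix $[P(hf)]_{h,f}$ has rank at most $r$.

**Assumption 2 (Detector).** We have a randomized algorithm, the *detector*, with the following property. It receives a cut $t\in[H-1]$, an accuracy $\eta\in(0,1)$, and independent pairs $(x_{t+1:H},\sigma)$ generated from $P$ and an arbitrary instrument $z$. It outputs a feature $\phi$ in time $\tau(\eta)=B\eta^{-a}$, where $B$ and $a$ are known positive integers. If $\|\nu_z\|_1\ge\eta$, then $|\nu_z(\phi)|\ge1/\tau(\eta)$ with probability at least $1/\tau(\eta)$.

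Section 5 builds a detector from any two-sample tester.

**Mathematical notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_M=\sqrt{v^\top Mv}$. The constant function is $\mathbf 1$. For a signed measure $\nu$ and a string $\omega$, $\nu(\omega)$ is the mass of the sequences that begin with $\omega$.

### 2.1 Moment tables and the decoder

The learner keeps lists of instruments $Z_0,\dots,Z_{H-1}$ and lists of features $\Phi_1,\dots,\Phi_H$, indexed by cut. Each list starts as $\{\mathbf 1\}$, and $Z_0,\Phi_H$ never change. For a symbol $o$, define

$$(z\otimes o)(ho')=z(h)\,\mathbb I[o'=o],\qquad (o\otimes\phi)(o'f)=\mathbb I[o'=o]\,\phi(f).$$

The moment tables are

$$A_t=[\nu_z(\phi)]_{\phi\in\Phi_t,\,z\in Z_t},\qquad Y_{t,o}=[\nu_z(o\otimes\phi)]_{\phi\in\Phi_{t+1},\,z\in Z_t}.$$

Note that $\nu_z(o\otimes\phi)=\nu_{z\otimes o}(\phi)$. For $t\in[H-1]$ we stack the tables in two ways:

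$$V_t=\begin{bmatrix}A_t\\Y_{t,1}\\ \vdots\\Y_{t,K}\end{bmatrix},\qquad U_t=\begin{bmatrix}A_t&Y_{t-1,1}&\cdots&Y_{t-1,K}\end{bmatrix}.$$

The rows of $V_t$ are indexed by a list $\Phi_t^+$ of features at cut $t$. The columns of $U_t$ are indexed by a list $Z_t^+$ of instruments at cut $t$. Both matrices have rank at most $r$. A new instrument or feature at cut $t$ would contribute the vector

$$\mathrm{col}_t(z)=(\nu_z(\phi))_{\phi\in\Phi_t^+}\quad\text{to }V_t,\qquad \mathrm{row}_t(\phi)=(\nu_z(\phi))_{z\in Z_t^+}\quad\text{to }U_t.$$

Hats denote estimates. For a parameter $\lambda\in(0,1]$, let

$$\widehat\Lambda_t=\lambda^2I+\widehat V_t\widehat V_t^\top,\qquad \widehat\Omega_t=\lambda^2I+\widehat U_t^\top\widehat U_t .$$

The estimated tables define a model $\widehat P$, one symbol at a time. Fix $h=x_{1:t}$ with $0\le t<H$, and suppose that $\widehat p_j:=\widehat P(x_j\mid x_{1:j-1})>0$ is already defined for $j\le t$. Consider the affine space of vectors $u=(c_0,c_1,\rho_1,\dots,c_t,\rho_t)$, with $c_j\in\mathbb R^{Z_j}$ and $\rho_j\in\mathbb R^{\Phi_j}$, that satisfy

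$$c_0=1,\qquad \lambda\rho_j=\widehat A_jc_j-\widehat Y_{j-1,x_j}c_{j-1}/\widehat p_j\quad(j\in[t]). \tag{2}$$

Let $u(h)$ be its element of least norm, and let $\kappa(h)=\|u(h)\|\ge1$. The *score* $y_o(h)$ is the entry of $\widehat Y_{t,o}c_t$ indexed by $\mathbf 1$, with $c_t$ taken from $u(h)$. Let $\bar p(\cdot\mid h)$ be the normalized positive part of the scores, or uniform if no score is positive.

Finally, let $N=\lceil K/\lambda\rceil$. Give each symbol $o$ a total of $1+\lfloor(N-K)\bar p(o\mid h)\rfloor$ units of mass $1/N$, and give the remaining units to symbol 1. This defines $\widehat P(\cdot\mid h)$. It is positive, and it is within $K/N\le\lambda$ of $\bar p(\cdot\mid h)$ in total variation. Sampling or evaluating $\widehat P$ requires $H$ least-squares problems.

## 3 Related Works

**Learning HMMs from samples.** Mossel and Roch (2005) and Hsu et al. (2012) give polynomial-time algorithms under rank conditions. Huang et al. (2016) and Sharan et al. (2017) treat overcomplete models that are generic or have structured transitions. Golowich et al. (2022) obtain quasi-polynomial time under observability. The instrumental-variable reading of spectral methods is due to Hefny et al. (2015).

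For *deterministic* probabilistic automata, state merging already reduces learning to distinguishing the futures of two states (Ron et al., 1995; Clark and Thollard, 2004; Guttman et al., 2005). This is the closest precedent for our equivalence. It relies on each history ending in one of $S$ states, whereas an HMM can have exponentially many distinct conditional futures.

**Learning with queries.** Growing a table by rows and columns until it is closed and consistent goes back to Angluin (1987). Mahajan et al. (2023) adapt it to conditional queries, and Liu and Moitra (2025) learn every low-rank distribution with such queries. For models of low logit rank, Golowich et al. (2025) decode a whole prefix by one convex program and grow their table with a potential argument. Our decoder borrows that design. These algorithms query chosen histories, and our dual instruments take the place of those queries.

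**Learning from distinguishers.** Vadhan (2017) relates refutation to distribution-free learning, and Kothari and Livni (2018) relate it to agnostic learning. Alvarez-Melis et al. (2022) turn distinguishers into better next-symbol predictors. In these reductions the distinguisher must handle reweighted data, arbitrary labelings, or the current hypothesis. Ours only has to work inside the family being learned.

## 4 Finite-sample Analysis of the Learner

**Special case of invertible tables.** Suppose that each $\widehat A_j$ is invertible and that we impose $\rho_j=0$. Then (2) becomes the usual spectral recursion. Its state is $v_j=\widehat A_jc_j$, and

$$\|c_j\|^2=v_j^\top(\widehat A_j\widehat A_j^\top)^{-1}v_j .$$

This has the form of the feature-dynamics coverage of Amortila et al. (2026) with whitened instruments. It is the squared weight that must be placed on the instruments to reproduce the state of the compressed dynamics. For general tables, we define the *coverage parameter*

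$$C_t:=\mathbb E_{x_{1:t}\sim\widehat P}[\kappa(x_{1:t})].$$

Learning requires features that miss nothing and instruments that make $C_t$ small. We address these in turn. Throughout, each list has at most $\ell$ elements, and $D:=(K+2)\ell$.

**Probes for missing features.** For $t\in[H-1]$, choose a square rational matrix $G_t$ with

$$\tfrac14\lambda^2\widehat\Omega_t^{-1}\preceq G_tG_t^\top\preceq\lambda^2\widehat\Omega_t^{-1}. \tag{3}$$

For instance, take an $LDL^\top$ factorization of the right side and round the square roots of its diagonal down to powers of two. The *probes* at cut $t$ are

$$w_{t,i}:=\frac1D\sum_{z\in Z_t^+}G_t[z,i]\,z .$$

They are instruments, because $\|G_t\|_{\rm op}\le1$. They represent the combinations of instruments to which the current features barely respond.

**Theorem 1 (Coverage bound).** *Suppose that every table entry is estimated within $\eta$, and that every probe has $\|\nu_w\|_1\le\eta$. Then*

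$$\mathrm{TV}(P,\widehat P)\le H\lambda+\sum_{t=0}^{H-1}\sqrt{2HD^3\,\eta\,C_t}.$$

**Dual instruments for missing coverage.** Let $\bar\kappa(h)$ be the power of two in $[\kappa(h),2\kappa(h))$, and let $\theta(h)=u(h)/\bar\kappa(h)$. For $1\le j\le t<H$, the *dual instruments* at cut $j$ are:

- **(I)** $h\mapsto\mathbb E_{\widehat P}[\theta_i(x_{1:t})\mid x_{1:j}=h]$, for each coordinate $i$ of $(c_j,\rho_j)$;
- **(II)** if $j<t$, $h\mapsto\mathbb E_{\widehat P}[\theta_i(x_{1:t})\mid x_{1:j+1}=ho]$, for each symbol $o$ and each coordinate $i$ of $\rho_{j+1}$.

There are at most $D$ of them for each pair $(j,t)$. To draw a sign from one, continue the given history with the *model*, solve (2), and toss a sign of mean $\theta_i$. The real future is never consulted, so these are valid instruments.

**Lemma 1 (Dual instruments control coverage).** *Suppose that every table entry is estimated within $\lambda/(10D)$, and that every dual instrument $z$ at every cut $j$ satisfies $\|\mathrm{col}_j(z)\|_{\widehat\Lambda_j^{-1}}\le3$. Then $C_t\le6DH$ for all $t$.*

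The lemma does not assume that $\widehat P$ is accurate, and its bound has no factor of $1/\lambda$. We may therefore take $\lambda$ as small as a weak detector requires.

**The algorithm.** Given $\varepsilon,\delta\in(0,1)$, set

$$\eta=\frac{\varepsilon^2}{16H^4D^4},\qquad \tau=\tau(\eta),\qquad \lambda=\frac1\tau,\qquad \xi=\frac{\lambda}{10D}. \tag{4}$$

These depend on $\ell$ through $D$. Let $\ell$ be the least positive integer with

$$2^{\ell-1}>(1+D^2\tau^2)^r. \tag{5}$$

The right side is polynomial in $\ell$, so $\ell=O(ar\log(arBHK/\varepsilon))$. Repeat the following round, using fresh samples for every estimate and every call to the detector.

1. Estimate all table entries within $\xi$. Form $\widehat P$, the dual instruments and the probes.
2. Estimate $\mathrm{col}_t(z)$, entrywise within $\xi$, for each dual instrument. If some $z$ has $\|\widehat{\mathrm{col}}_t(z)\|_{\widehat\Lambda_t^{-1}}>2$, add one such $z$ to $Z_t$ and start a new round.
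3. Run the detector $\lceil\tau\log(4H^2D\ell/\delta)\rceil$ times on each probe, with accuracy $\eta$. Estimate $\mathrm{row}_t(\phi)$, entrywise within $\xi$, for each output. If some $\phi$ has $\|\widehat{\mathrm{row}}_t(\phi)\|_{\widehat\Omega_t^{-1}}>2$, add one such $\phi$ to $\Phi_t$ and start a new round.
4. Output $\widehat P$.

The algorithm aborts if a list reaches size $\ell$.

**Theorem 2 (Learning from a detector).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, the algorithm outputs $\widehat P$ with $\mathrm{TV}(P,\widehat P)\le\varepsilon$. Its running time and sample size are*

$$\mathrm{poly}\big(B,r,H,K,1/\varepsilon,\log(1/\delta)\big),$$

*where the polynomial depends only on $a$.*

The proofs are in Appendix A.

## 5 Understanding the Detector

The proofs for this section are in Appendix B.

**Warm-up: a fixed dictionary.** Suppose that at each cut we know $d$ efficiently computable features such that

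$$\|\nu_z\|_1\le L\max_\phi|\nu_z(\phi)|\qquad\text{for all instruments }z. \tag{6}$$

Outputting a uniformly random one is a detector with $a=1$ and with $B$ polynomial in $d$, $L$ and the circuit size. The rank conditions of Hsu et al. (2012) give such a dictionary, namely the indicators of the next symbol. In general, Assumption 2 allows the feature to depend on the data and to be found by any algorithm.

### 5.1 General Interpretation

Accepting or rejecting a sequence on the basis of its history changes only the law of the hidden state at the cut. Detection is therefore a testing problem between two restarts, which gives our main result.

**Theorem 3 (Learning is equivalent to testing).** *Let $\mathcal M$ be a family of HMMs that is closed under restarts. Call an algorithm efficient if, given $S$, $K$ and $H$, it runs in time polynomial in these and in the inverse accuracy. The following are equivalent.*

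1. *$\mathcal M$ has an efficient learner that succeeds with probability at least $2/3$.*
2. *There is an efficient two-sample tester for pairs of models in $\mathcal M$.*
3. *There is an efficient two-sample tester for pairs in $\mathcal M$ that differ only in their initial distribution.*

*More generally, for fixed $a$, a tester as in (3) with running time $B\eta^{-a}$ gives a learner with running time $\mathrm{poly}(B,S,K,H,1/\varepsilon,\log(1/\delta))$.*

The statement is worst-case over $\mathcal M$. It allows aliased states, singular transitions and exponentially rare states.

### 5.2 Left-to-Right Models and Mixtures of Products

An HMM is *left-to-right* if, in some ordering of its states, $T_t(s'\mid s)=0$ whenever $s'<s$. Mixtures of $S$ product distributions are the case $T_t=I$. Mixtures of subcubes are the further case where $K=2$ and all emission probabilities lie in $\{0,\frac12,1\}$. In these families testing is easy, because differences show up in low-degree moments.

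**Proposition 1.** *With no non-degeneracy assumption:*

1. *left-to-right HMMs are learnable in time $(HK)^{O(S)}\mathrm{poly}(1/\varepsilon,\log(1/\delta))$;*
2. *mixtures of $S\ge2$ subcubes of $\{0,1\}^H$, with $H\ge2$, are learnable in time $H^{O(\log S)}\mathrm{poly}(1/\varepsilon,\log(1/\delta))$.*

For mixtures of binary products, Feldman et al. (2008) obtain $(H/\varepsilon)^{O(S^3)}$, and Chen and Moitra (2019) obtain $(H/\varepsilon)^{O(S^2)}$ up to a factor depending on $S$. Part 1 makes the exponent of $H$ linear in $S$ and the exponent of $1/\varepsilon$ constant. For subcubes, Chen and Moitra obtain the bound of part 2 multiplied by a factor exponential in $\mathrm{poly}(S)$, which we remove. Their hypotheses are mixtures, whereas ours is autoregressive.

### 5.3 Learning and Refutation for Probabilistic Automata

An $S$-state *probabilistic automaton* on $\{0,1\}^n$ computes

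$$g(x)=\beta^\top T_{n,x_n}\cdots T_{1,x_1}\mu,$$

where $\mu$ is a distribution, the matrices are column-stochastic, and $\beta\in[-1,1]^S$. This class includes read-once ordered branching programs with label noise. An example is a pair $(x,y)$ with $x$ uniform, $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=g(x)$. A *refuter* distinguishes $\mathbb E|g|\ge\eta$ from $g\equiv0$, with error probability at most $1/3$.

**Proposition 2.** *Probabilistic automata can be learned to error $\mathbb E|\widehat g-g|\le\varepsilon$ in time $\mathrm{poly}(n,S,1/\varepsilon)$ if and only if they have a refuter running in time $\mathrm{poly}(n,S,1/\eta)$.*

Thus search and decision are equivalent for the whole class, as they are for noisy parity.

## 6 Conclusion and Discussion

We showed that a restart-closed family of HMMs is efficiently learnable exactly when it is efficiently testable. The proof measures coverage in the learned dynamics and turns every failure of coverage into an instrument.

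The characterization is computational, and it does not give an algebraic criterion for which families are testable. The learner is improper, and we have not optimized its polynomial. Closure under restarts is a real restriction. Noiseless parities are learnable by Gaussian elimination, but a restart from a random state makes them noisy, so Theorem 3 does not apply to that family.

## A Proofs of Section 4

Along a sequence $x$, we write $\widehat P_j=\widehat P(x_{1:j})$, so that $\widehat P_0=1$ and $\widehat P_j=\widehat P_{j-1}\widehat p_j$.

### A.1 Proof of Theorem 1

Fix $h=x_{1:t}$ and a next symbol $x_{t+1}$. Let $c_j,\rho_j$ be the blocks of $u(h)$. For $0\le j\le t$, define

$$m_j=\widehat P_j\sum_{z\in Z_j}c_j[z]\,\nu_z(x_{j+1:t+1}).$$

Then $m_0=P(x_{1:t+1})$. Also, $m_t$ is $\widehat P(h)$ times the score computed with the true table $Y_{t,x_{t+1}}$. Hence

$$|m_t-\widehat P(h)y_{x_{t+1}}(h)|\le\widehat P(h)\,\eta\|c_t\|_1\le\widehat P(h)\,\eta D\kappa(h). \tag{7}$$

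For $j\in[t]$, define $v_j\in\mathbb R^{Z_j^+}$ as follows. It equals $\widehat P_jc_j$ on $Z_j$, equals $-\widehat P_{j-1}c_{j-1}$ on the block $Z_{j-1}\otimes x_j$, and is zero elsewhere. By the definition of the probes,

$$m_j-m_{j-1}=\sum_{z\in Z_j^+}v_j[z]\,\nu_z(x_{j+1:t+1})=D\sum_i(G_j^{-1}v_j)_i\,\nu_{w_{j,i}}(x_{j+1:t+1}).$$

By (2), $\widehat U_jv_j=\lambda\widehat P_j\rho_j$. The lower bound in (3) then gives

$$\|G_j^{-1}v_j\|^2\le4\big(\widehat P_j^2\|c_j\|^2+\widehat P_{j-1}^2\|c_{j-1}\|^2+\widehat P_j^2\|\rho_j\|^2\big)\le4\widehat P_{j-1}^2\,\kappa(h)^2 .$$

We telescope from $m_0$ to $m_t$, use (7), and sum over $x_{t+1}$. This yields

$$\sum_o|P(ho)-\widehat P(h)y_o(h)|\le\kappa(h)\,\mathcal E(h), \tag{8}$$

where

$$\mathcal E(h):=KD\eta\,\widehat P(h)+2D\sum_{j=1}^t\widehat P_{j-1}\sum_i\sum_{x_{t+1}}|\nu_{w_{j,i}}(x_{j+1:t+1})| .$$

Now sum $\mathcal E(h)$ over $h\in\mathcal X^t$. For fixed $j$ and $i$, the sum over $x_{1:j-1}$ contributes 1, the sum over $x_j$ contributes $K$, and the sum over $x_{j+1:t+1}$ contributes at most $\|\nu_{w_{j,i}}\|_1\le\eta$. There are at most $D$ probes per cut, so

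$$\sum_h\mathcal E(h)\le KD\eta+2tKD^2\eta\le2HD^3\eta .$$

By (8) and Lemma 4, $P(h)\,\mathrm{TV}(P(\cdot\mid h),\bar p(\cdot\mid h))\le\kappa(h)\mathcal E(h)$. Therefore

$$\begin{aligned}\sum_h\min\{P(h),\widehat P(h)\}\,\mathrm{TV}\big(P(\cdot\mid h),\bar p(\cdot\mid h)\big)&\le\sum_h\min\{\widehat P(h),\kappa(h)\mathcal E(h)\}\\&\le\sum_h\sqrt{\widehat P(h)\kappa(h)\mathcal E(h)}\\&\le\sqrt{C_t\cdot2HD^3\eta},\end{aligned}$$

where the last step is Cauchy–Schwarz. Replacing $\bar p$ by $\widehat P(\cdot\mid h)$ adds at most $\lambda$. Lemma 5 completes the proof. ∎

### A.2 Proof of Lemma 1

We construct a point of (2) from the true distribution. We then pair it with $\theta$ and average under the model.

**A feasible point.** For $j\in[H-1]$ and $h\in\mathcal X^j$, let

$$q_j(h)=\Big(\sum_fP(hf)\phi(f)\Big)_{\phi\in\Phi_j^+},\qquad\text{so that}\qquad\mathrm{col}_j(z)=\sum_hz(h)q_j(h).$$

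For a vector indexed by $\Phi_j^+$, the superscript $\circ$ denotes its block $\Phi_j$, and the superscript $o$ denotes its block $o\otimes\Phi_{j+1}$. Put $q_0^o=Y_{0,o}$. Then $q_{j-1}^o(h)=q_j^\circ(ho)$ for every $j\in[H-1]$.

Fix $x_{1:t}$ and put $b_j=q_j(x_{1:j})/\widehat P_j$. The last identity becomes

$$b_{j-1}^{x_j}/\widehat p_j=b_j^\circ. \tag{9}$$

For $j\in[t]$, define

$$\begin{bmatrix}\tilde c_j\\ e_j\end{bmatrix}=R_jb_j,\qquad R_j:=\begin{bmatrix}\widehat V_j^\top\\ \lambda I\end{bmatrix}\widehat\Lambda_j^{-1}.$$

Then $\widehat V_j\tilde c_j=b_j-\lambda e_j$, and $\|R_jv\|=\|v\|_{\widehat\Lambda_j^{-1}}$ for every $v$.

For $j=0$, put $\tilde c_0=1$ and $e_0^o=(Y_{0,o}-\widehat Y_{0,o})/\lambda$. Then $\widehat Y_{0,o}\tilde c_0=b_0^o-\lambda e_0^o$ and $\sum_o\|e_0^o\|_1\le1/10$.

Using (9), for every $j\in[t]$,

$$\widehat A_j\tilde c_j-\widehat Y_{j-1,x_j}\tilde c_{j-1}/\widehat p_j=\lambda\big(e_{j-1}^{x_j}/\widehat p_j-e_j^\circ\big).$$

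Setting $\tilde\rho_j=e_{j-1}^{x_j}/\widehat p_j-e_j^\circ$ therefore gives a point $\tilde u$ that satisfies (2).

**Pairing.** The least-norm point $u$ of an affine space satisfies $\langle u,\tilde u\rangle=\|u\|^2$ for every $\tilde u$ in the space. Hence $\kappa/2\le\kappa^2/\bar\kappa=\langle\theta,\tilde u\rangle$. Write $\theta_j^c$ and $\theta_j^\rho$ for the blocks of $\theta(x_{1:t})$. Since $\theta_0^c\le1$,

$$\frac{\kappa(x_{1:t})}2\le1+\sum_{j=1}^t\Big(\langle\theta_j^c,\tilde c_j\rangle-\langle\theta_j^\rho,e_j^\circ\rangle\Big)+\sum_{j=0}^{t-1}\frac{\langle\theta_{j+1}^\rho,e_j^{x_{j+1}}\rangle}{\widehat p_{j+1}}. \tag{10}$$

**Averaging.** Take the expectation of (10) under $\widehat P$, one coordinate at a time.

A coordinate of the first sum has the form $\pm\theta_i\,\mathsf r^\top b_j$, where $\mathsf r^\top$ is a row of $R_j$. The factor $1/\widehat P_j$ in $b_j$ cancels the probability of the prefix:

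$$\mathbb E_{\widehat P}[\theta_i\,\mathsf r^\top b_j]=\sum_{h\in\mathcal X^j}\mathbb E_{\widehat P}[\theta_i\mid h]\;\mathsf r^\top q_j(h)=\mathsf r^\top\mathrm{col}_j(z).$$

Here $z$ is a dual instrument of type (I).

For $j\ge1$, a coordinate of the second sum has the form $\theta_i\,\mathsf r_{x_{j+1}}^\top b_j/\widehat p_{j+1}$, where each $\mathsf r_o^\top$ is a row of $R_j$. Now the probability of the next symbol cancels as well:

$$\mathbb E_{\widehat P}\Big[\frac{\theta_i\,\mathsf r_{x_{j+1}}^\top b_j}{\widehat p_{j+1}}\Big]=\sum_o\sum_{h\in\mathcal X^j}\mathbb E_{\widehat P}[\theta_i\mid ho]\;\mathsf r_o^\top q_j(h)=\sum_o\mathsf r_o^\top\mathrm{col}_j(z_o).$$

Here the $z_o$ are dual instruments of type (II).

Each resulting term is at most $\|R_j\mathrm{col}_j(z)\|=\|\mathrm{col}_j(z)\|_{\widehat\Lambda_j^{-1}}\le3$ in absolute value. There are at most $D$ such terms for each $j\ge1$. The same cancellation bounds the term $j=0$ by $\sum_o\|e_0^o\|_1\le1/10$. Thus $C_t/2\le1.1+3Dt\le3DH$. ∎

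### A.3 Proof of Theorem 2

We first record a fact about the tests in steps 2 and 3.

**Lemma 2.** *Let $M$ be a matrix with at most $D$ rows and columns, and let $v$ be a further column. Let $\widehat M,\widehat v$ be estimates within $\xi$ entrywise. Put $\widehat\Lambda=\lambda^2I+\widehat M\widehat M^\top$ and $\Delta(M)=\det(I+MM^\top/\lambda^2)$.*

1. *If $\|\widehat v\|_{\widehat\Lambda^{-1}}\le2$, then $\|v\|_{\widehat\Lambda^{-1}}\le3$.*
2. *If $\|\widehat v\|_{\widehat\Lambda^{-1}}>2$, then $\Delta([M\ v])\ge2\Delta(M)$.*

*Proof.* We have $\|v-\widehat v\|\le\lambda/10$, so $\|v-\widehat v\|_{\widehat\Lambda^{-1}}\le1/10$. This proves part 1.

Let $\Lambda=\lambda^2I+MM^\top$. Since $\|M-\widehat M\|_{\rm op}\le\lambda/10$, every vector $x$ satisfies

$$\|x\|_\Lambda\le\|x\|_{\widehat\Lambda}+\lambda\|x\|/10\le1.1\|x\|_{\widehat\Lambda}.$$

In the case of part 2, this gives $\|v\|_{\Lambda^{-1}}\ge1.9/1.1>1$. Finally, $\Delta([M\ v])=\Delta(M)(1+\|v\|_{\Lambda^{-1}}^2)$. ∎

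**The good event.** Every round but the last adds an element to a list, so there are at most $2H\ell$ rounds. Hence there are at most $2H^2D\ell$ probes in total.

Condition on the past, and consider a probe with $\|\nu_w\|_1\ge\eta$. The repetitions in step 3 fail to produce a feature with $|\nu_w(\phi)|\ge1/\tau$ with probability at most $\delta/(4H^2D\ell)$. So with probability at least $1-\delta/2$, no such failure occurs.

The algorithm makes at most $J=\mathrm{poly}(H,D,\tau,\log(1/\delta))$ scalar estimates. Each is an average of variables in $[-1,1]$, which we round to a grid of width $\xi$. By Hoeffding's inequality, $O(\xi^{-2}\log(J/\delta))$ fresh samples per estimate make all of them accurate within $\xi$, with probability at least $1-\delta/2$. We work on the intersection of these two events.

**The algorithm does not abort.** We have $\Delta(M)=\Delta(M^\top)\ge1$, and appending rows or columns never decreases $\Delta$. By Lemma 2, each addition to $Z_t$ at least doubles $\Delta(V_t)$. Applying the lemma to $U_t^\top$, each addition to $\Phi_t$ at least doubles $\Delta(U_t)$.

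Suppose that some list reaches size $\ell$, and consider the first time this happens. One of these determinants is then at least $2^{\ell-1}$. The corresponding true matrix has rank at most $r$ by Assumption 1, and its singular values are at most $D$. So the determinant is at most $(1+D^2\tau^2)^r$, contradicting (5).

**The output is accurate.** Consider the final round. No instrument was added, so Lemmas 2 and 1 give $C_t\le6DH$.

Suppose that a probe $w=w_{t,i}$ had $\|\nu_w\|_1\ge\eta$. Then some output $\phi$ of the detector satisfies $|\nu_w(\phi)|\ge1/\tau=\lambda$. By the definition of the probe and the upper bound in (3),

$$D\lambda\le\big|(G_t^\top\mathrm{row}_t(\phi))_i\big|\le\lambda\,\|\mathrm{row}_t(\phi)\|_{\widehat\Omega_t^{-1}} .$$

Since $D>3$, part 1 of Lemma 2 shows that $\phi$ passes the test in step 3. A feature would then have been added, a contradiction.

Theorem 1 therefore applies, as $\xi\le\lambda\le\eta$. By (4),

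$$\mathrm{TV}(P,\widehat P)\le H\eta+\sqrt{12}\,H^2D^2\sqrt\eta\le4H^2D^2\sqrt\eta=\varepsilon .$$

**Running time.** For fixed $a$, the quantities $D$, $\tau$ and $1/\xi$ are polynomial in the stated parameters. A stored feature is a circuit of size at most $\tau$. A stored instrument consists of its indices and the numerical tables of the round that created it. Running it never calls an earlier instrument or feature, so there is no recursion. Table entries and conditional probabilities lie on fixed grids, so all linear algebra is on rationals of polynomial length. ∎

## B Proofs of Section 5

### B.1 Proof of Theorem 3

**(1) implies (2).** We first amplify the learner's success probability. Run it a constant number of times, estimate the pairwise distances between the outputs, and keep one that is close to a majority of them. Distances between models can be estimated by sampling, because

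$$\mathrm{TV}(\widehat Q_0,\widehat Q_1)=\mathbb E_{x\sim\widehat Q_0}\big(1-\widehat Q_1(x)/\widehat Q_0(x)\big)_+ .$$

Now learn both distributions to accuracy $\eta/8$, and estimate the distance between the two models within $\eta/8$. The estimate is at most $3\eta/8$ if $Q_0=Q_1$, and at least $5\eta/8$ if they are $\eta$-far.

**(2) implies (3).** This is immediate.

**(3) implies (1).** By Theorem 2, it suffices to build a detector. Fix a cut $t$ and an instrument $z$, and let $m=\nu_z(\mathbf 1)\in[-1,1]$.

Let $Q_0$ be the law of $x_{t+1:H}$. Let $Q_1$ be its law when each pair $(x_{t+1:H},\sigma)$ is accepted with probability $(2+\sigma)/3$. Given $s_{t+1}$, the future is independent of the history and of $\sigma$. Thus $Q_0$ and $Q_1$ are restarts of the same model, and they differ only in the initial distribution. Explicitly, $Q_1=(2Q_0+\nu_z)/(2+m)$, so

$$\nu_z=mQ_0+(2+m)(Q_1-Q_0). \tag{11}$$

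Let $N$ be the number of samples the tester takes from each distribution at accuracy $\eta/12$. By padding, assume $N\ge1/\eta$.

With probability $1/2$, the detector outputs $\mathbf 1$. Otherwise, it fills the tester's first sample set from $Q_0$, treats that set as internal randomness, and applies Lemma 3 to the second sample set. It outputs the resulting circuit $\chi$. Since the acceptance probability is at least $1/3$, we can stop rejection sampling after $O(N)$ draws, at a failure probability of at most $1/(24N)$.

Suppose that $\|\nu_z\|_1\ge\eta$. If $|m|\ge1/(12N)$, the feature $\mathbf 1$ succeeds. Otherwise, (11) gives $\eta\le\eta/12+6\,\mathrm{TV}(Q_0,Q_1)$, so $\mathrm{TV}(Q_0,Q_1)\ge\eta/12$. Lemma 3 then gives $Q_1(\chi)-Q_0(\chi)\ge1/(6N)$ with probability at least $1/(6N)$. In that case, (11) gives

$$\nu_z(\chi)\ge\frac1{6N}-|m|\ge\frac1{12N}.$$

In both cases the detector has advantage at least $1/(12N)$ with probability at least $1/(48N)$. Its running time is polynomial in that of the tester and in $1/\eta$. This also proves the quantitative statement. ∎

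### B.2 Proof of Proposition 1

We eliminate states one factor at a time, as in the identifiability arguments of Chen and Moitra (2019).

For a signed measure $\nu$ on $\mathcal X^n$ with $n\le H$, let $M_b(\nu)$ be the largest value of $|\nu(\phi)|$ over products $\phi$ of at most $b$ indicators $\mathbb I[x_j=o]$. The empty product is included. Given any distributions $p_1,\dots,p_n$ on $\mathcal X$, define

$$\nu_{j,o}(f)=\sum_{x_{1:j}}\big(\mathbb I[x_j=o]-p_j(o)\big)\,\nu(x_{1:j}f).$$

Let $\nu^{(j)}$ be the marginal of $\nu$ on the coordinates after $j$. Then $\nu^{(j-1)}(of)=p_j(o)\nu^{(j)}(f)+\nu_{j,o}(f)$. Taking $\ell_1$ norms and iterating gives the first inequality below. The second follows from the definition of $\nu_{j,o}$.

$$\|\nu\|_1\le|\nu(\mathbf 1)|+\sum_{j,o}\|\nu_{j,o}\|_1,\qquad M_{b-1}(\nu_{j,o})\le2M_b(\nu). \tag{12}$$

**Part 1.** Let $\nu$ be a signed combination of the futures of the last $k$ states, at any cut. We claim that

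$$\|\nu\|_1\le(2HK+1)^{k-1}M_{k-1}(\nu).$$

Let $s^\star$ be the first of these $k$ states, and take $p_j$ to be its emission law at coordinate $j$. The chain never moves below $s^\star$. A path in state $s$ at coordinate $j$ contributes to $\nu_{j,o}$ with the factor $O_j(o\mid s)-p_j(o)$, which vanishes for $s=s^\star$. All other paths stay above $s^\star$ from then on.

Hence $\nu_{j,o}$ is a signed combination of the futures of the last $k-1$ states, and it is zero when $k=1$. The claim follows from (12) by induction on $k$.

Every $\nu_z$ has this form with $k=S$. So (6) holds for the dictionary of products of at most $S-1$ indicators, with $d,L\le(2HK+1)^{S-1}$. Theorem 2 gives the stated running time.

**Part 2.** Let $\nu$ be a signed combination of $k$ subcubes. Take $p_j$ to be the most common of their laws at coordinate $j$. Only three laws are possible, so $\nu_{j,o}$ is a signed combination of at most $2k/3$ subcubes. By (12) and induction on $b$,

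$$\|\nu\|_1\le(4H+1)^bM_b(\nu)\qquad\text{whenever }k<(3/2)^{b+1}.$$

Take $b=\lfloor\log_{3/2}S\rfloor$. Then (6) holds with $d,L\le H^{O(\log S)}$, and Theorem 2 applies. ∎

### B.3 Proof of Proposition 2

**A learner gives a refuter.** Learn $\widehat g$ to error $\eta/4$, and estimate $\mathbb E[y\,\mathrm{sign}\,\widehat g(x)]$ on fresh examples. This expectation is zero for random labels. If $\mathbb E|g|\ge\eta$ and learning succeeds, it is at least $\mathbb E|g|-2\,\mathbb E|g-\widehat g|\ge\eta/2$. Repeating the procedure a constant number of times gives a refuter.

**A refuter gives a learner.** View $(x_1,\dots,x_n,y)$ as a binary sequence of length $n+1$. Its law is

$$P(x,y)=2^{-n-1}(\mathbf 1+y\beta)^\top T_{n,x_n}\cdots T_{1,x_1}\mu,$$

which has rank at most $S$ at every cut.

Fix a cut $t\le n$ and an instrument $z$. Let $f=x_{t+1:n}$, $m=\nu_z(\mathbf 1)$ and $g_z(f)=\mathbb E_h[z(h)g(hf)]$. Then

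$$\nu_z(f,y)=2^{-(n-t)-1}\big(m+y\,g_z(f)\big),\qquad\text{so}\qquad\|\nu_z\|_1\le|m|+\mathbb E|g_z| .$$

The pair $(f,\sigma y)$ is an example for $g_z$. Moreover, $g_z$ is computed by an automaton with $2S$ states: it starts from the joint law of $\sigma$ and the state at the cut, keeps $\sigma$ fixed, and multiplies the output by $\sigma$. If necessary, the refuter pads its inputs with random bits that this automaton ignores.

With probability $1/2$, the detector outputs $\mathbf 1$. This succeeds if $|m|\ge\eta/2$. Otherwise, it applies Lemma 3 to the refuter at accuracy $\eta/2$, with $Q_1$ the law of $(f,\sigma y)$ and $Q_0$ uniform. From the resulting circuit $\chi$, it outputs the feature

$$\phi(f,y)=y\,\frac{\chi(f,1)-\chi(f,-1)}2,\qquad\text{for which}\qquad\nu_z(\phi)=Q_1(\chi)-Q_0(\chi).$$

If $\|\nu_z\|_1\ge\eta$ and $|m|<\eta/2$, then $\mathbb E|g_z|\ge\eta/2$. Lemma 3 then gives inverse-polynomial advantage with inverse-polynomial probability. So Assumption 2 holds, and Theorem 2 learns $P$ within $\varepsilon/4$.

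Finally, put $\widehat g(x)=\mathbb E_{\widehat P}[y\mid x]$. Applying Lemma 4 to each $x$ gives $\mathbb E|\widehat g-g|\le2\|P-\widehat P\|_1\le\varepsilon$. ∎

## C Technical Tools

**Lemma 3 (Hybrid argument; Yao, 1982).** *Suppose that a randomized algorithm takes $N$ independent samples. It outputs 1 with probability at least $2/3$ when they come from $Q_1$, and at most $1/3$ when they come from $Q_0$. From at most $N$ samples of each distribution, one can efficiently construct a $\{0,1\}$-valued circuit $\chi$ such that $Q_1(\chi)-Q_0(\chi)\ge1/(6N)$ with probability at least $1/(6N)$.*

*Proof.* Choose $i\in[N]$ uniformly. Fill the positions before $i$ from $Q_1$ and the positions after $i$ from $Q_0$, and fix the algorithm's coins. Let $\chi$ be the output as a function of position $i$. By telescoping, $X=Q_1(\chi)-Q_0(\chi)$ has mean at least $1/(3N)$. Since $X\le1$, we get $\Pr[X\ge1/(6N)]\ge1/(6N)$. ∎

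**Lemma 4 (Normalization).** *Let $p$ be a probability vector, let $\alpha\ge0$, and let $y$ be a real vector. Let $\bar p=y_+/\|y_+\|_1$, or any probability vector if $y_+=0$. Then $\alpha\|p-\bar p\|_1\le2\|\alpha p-y\|_1$.*

*Proof.* We have $\|\alpha p-y_+\|_1\le\|\alpha p-y\|_1$. Also,

$$\|y_+-\alpha\bar p\|_1=\big|\|y_+\|_1-\alpha\big|\le\|y_+-\alpha p\|_1 .$$

The triangle inequality gives the claim. ∎

**Lemma 5 (Sequential coupling).** *For distributions $P$ and $\widehat P$ on $\mathcal X^H$,*

$$\mathrm{TV}(P,\widehat P)\le\sum_{t=0}^{H-1}\sum_{h\in\mathcal X^t}\min\{P(h),\widehat P(h)\}\,\mathrm{TV}\big(P(\cdot\mid h),\widehat P(\cdot\mid h)\big).$$

*Proof.* Generate the two sequences together, coupling the next symbols maximally for as long as the sequences agree. Both have prefix $h$ with probability at most $\min\{P(h),\widehat P(h)\}$. Sum over the position of the first disagreement. ∎
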